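# The Intrinsic Constraint Gap: Sharp Error Bounds for Intersections of Local Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** The constraint gap of $n$ closed convex sets in $\mathbb R^d$ is the best constant in their averaged error bound. It depends on the inner product and can be arbitrarily small. We ask how small it can be in the best inner product. When the intersection is bounded, polyhedral or a cone, we prove that the optimized gap is either zero or at least $1/\min\{nd,(n-1)d+n\}$. No interior point is assumed. The constant is optimal whenever $n\ge d$, and for every $n$ it is optimal in infinitely many dimensions. In particular, every feasible system of linear inequalities has Hoffman constant at most $\sqrt d+\varepsilon$ after a change of variables and row normalization. We also show that a connectivity number determines the optimized gap up to a factor of order $d^2$, which is best possible. Finally, one inner product serves all gossip networks at once, and on each network we determine the worst-case conditioning of decentralized feasibility, with the exact leading constant as $d\to\infty$.

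**Keywords** Linear regularity · Hoffman constant · Löwner ellipsoid · Preconditioning · Gossip algorithms

**Mathematics Subject Classification** 90C25 · 90C31 · 52A20 · 93A16

## 1 Introduction

Each of $n$ agents holds a closed convex set $X_i\subseteq\mathbb R^d$, and together they seek a point of $X=\bigcap_iX_i\neq\emptyset$. Jha [12] measures such a collection by its *constraint gap*

$$\sigma:=\inf_{y\notin X}\frac{\frac1n\sum_i\operatorname{dist}^2(y,X_i)}{\operatorname{dist}^2(y,X)},$$

which is positive exactly for linearly regular collections [3]. For affine sets on a network with gossip condition number $\chi$, the conditioning in [12] is governed by the product $\chi/\sigma$. Yarmoshik et al. [22] obtain the same product with a matrix condition number in place of $1/\sigma$.

### 1.1 The obstruction

By [12, Prop. 5.7], $1/\sigma$ is the minimum of that matrix condition number over all descriptions of the sets by matrices. One arbitrary choice remains, namely the inner product. Two lines at a small angle have a small gap, but a linear change of variables makes them orthogonal.

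General convex sets are harder to repair. They may meet at small angles in infinitely many places, and a map that opens one angle closes others.

### 1.2 The intrinsic gap

We study the affine invariant

$$\sigma^*:=\sup_{T\in GL_d}\sigma(TX_1,\dots,TX_n),$$

which we call the *intrinsic gap*. Can $\sigma^*$ be positive and yet arbitrarily small? If not, what is its least value, and what replaces $\chi/\sigma$ in the best coordinates?

### 1.3 Contributions

We assume that $X$ is the sum of a compact convex set and a cone (Assumption 2.2). Example 3.7 shows that this cannot simply be dropped. For error bounds on bounded regions it is unnecessary (Remark 3.8).

1. **A universal bound** (Section 3). If $\sigma>0$ then
$$1/\sigma^*\le\min\{nd,\ (n-1)d+n\}.\tag{1.1}$$
For two sets this gives $\sigma^*\ge1/(d+2)$.
2. **Connectivity** (Section 4). Let $k$ be the least number of sets whose deletion destroys the error bound. Then $k/(d(d+2))\le n\sigma^*\le k$. Among collections of connectivity at least $k\ge1$, the infimum of $n\sigma^*$ has order $1/d+k/d^2$.
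3. **The network** (Section 5). In the best coordinates, decentralized feasibility has condition number at most $(1+\sqrt{d+1})^2\tau$, where $\tau\le(n-1)\chi$ is a resistance parameter. On a ring this has order $dn^2$, whereas the product bound combined with (1.1) has order $dn^3$.
4. **Extremal families** (Section 6). Bound (1.1) is optimal if $n\ge d$, or if $d+1$ is a prime power and $n$ divides $d$. The network bound is asymptotically exact on *every* network.

### 1.4 What is and is not new

If $X$ lies between concentric balls of radii $r$ and $r'$, the classical interior-point error bound [19] gives $1/\sigma\le n(r'/r)^2$. John's theorem [13] makes $r'/r\le d$. This ratio improves under symmetry [21] but not for a simplex. The resulting bound $nd^2$ is the best earlier one we know for convex sets. We gain a factor $d$, find the constant, and remove the interior point.

| | sets | hypothesis | bound on $1/\sigma^*$ |
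|---|---|---|---|
| rounding [13, 19] | convex | $X$ bounded, with interior | $nd^2$ |
| radial isotropy [2, 6, 10] | affine | none | $n$ |
| this paper | convex | $\sigma>0$, Assumption 2.2 | (1.1) |

**Table 1** Bounds on the intrinsic gap.

The affine case is essentially known (Remark 4.4). Preconditioners for conic linear systems [5, 8, 17] concern other condition measures. Peña [16] bounds homogeneous Hoffman constants in a fixed norm by treating implicit equalities separately, as we also do.

Lemma 2.4 is a standard duality; see [1]. The induction in Theorem 3.4 follows Reay's decomposition of positive bases [18]. Section 4 is modelled on Fiedler's comparison of algebraic and edge connectivity [9].

### 1.5 Notation

For $M\succeq0$ write $M(u,v)=\langle u,Mv\rangle$ and $M(v)=M(v,v)$. When $M\succ0$, we measure normals by $M(v)^{1/2}$ and points by the dual norm $\|x\|_M=\langle x,M^{-1}x\rangle^{1/2}$. The corresponding distance and gap are $\operatorname{dist}_M$ and $\sigma_M$, so $\sigma^*=\sup_M\sigma_M$. We write $N_Y(x)$ for the normal cone and $P_Y$ for the Euclidean projection, and put

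$$C_{n,d}:=\min\{d,\ d+1-d/n\}\ge1.$$

## 2 Setting

**Assumption 2.1 (Constraints)** We have $n\ge2$, the $X_i$ are closed and convex, and $\emptyset\ne X\ne\mathbb R^d$.

**Assumption 2.2 (Shape at infinity)** $X=K+R$, with $K$ compact and convex and $R$ a closed convex cone.

This covers bounded sets, polyhedra and translates of cones.

**Assumption 2.3 (Network)** $W\succeq0$ is an $n\times n$ matrix with kernel $\mathbb R\mathbf 1$ and largest eigenvalue $1$. Its smallest positive eigenvalue is $1/\chi$.

Assumptions 2.1 and 2.3 are in force throughout.

*The joint gap.* For $x\in\mathcal X:=X_1\times\dots\times X_n$ put

$$\mathcal E_M(x)=\sum_{i,j}W_{ij}\langle x_i,M^{-1}x_j\rangle,\qquad \mathcal D_M(x)=\min_{z\in X}\sum_i\|x_i-z\|_M^2 .$$

Let $g_M\in[0,\infty]$ be the best constant in $\mathcal E_M\ge g_M\mathcal D_M$ on $\mathcal X$, and let $g^*=\sup_Mg_M$. If $\bar x$ is the mean of the $x_i$, then

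$$\mathcal D_M(x)=\sum_i\|x_i-\bar x\|_M^2+n\operatorname{dist}_M^2(\bar x,X).\tag{2.1}$$

This gives the product bound $1/g_M\le\chi(1+1/\sigma_M)$. For affine sets, $g_I$ is the eigenvalue estimated in the proof of [12, Thm. 5.3].

*The resistance parameter.* Let $W^+$ be the pseudoinverse and $b_i=(W^+)^{1/2}e_i$, so that $\sum_ib_i=0$. Let $o$ and $\rho$ be the centre and radius of the smallest ball containing the $b_i$. Then $o=\sum_ip_ib_i$ for a probability vector $p$ supported on indices with $\|b_i-o\|=\rho$. Put $\tau:=n\rho^2$. We have

$$\operatorname{tr}W^+\le\tau\le n\max_iW^+_{ii}\le(n-1)\chi.$$

For a Laplacian, $\|b_i-b_j\|^2$ is the effective resistance and $\rho^2$ is the maximum variance studied in [7]. On an even ring, $\tau=(n^2-1)/3$ and $\chi\sim n^2/\pi^2$.

*Splittings.* Let $x\in X$. A *splitting* of a normal $w\in N_X(x)$ is a tuple $v\in\prod_iN_{X_i}(x)$ with $\sum_iv_i=w$. Every $v_i$ then lies in $N_X(x)$.

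**Lemma 2.4 (Dual form of the gap)** *We have $n\sigma_M\ge1/C$ if and only if every normal $w$, at every point of $X$, has a splitting with $\sum_iM(v_i)\le C\,M(w)$.*

*Proof* Change variables so that $M=I$. Suppose such splittings exist. Given $y$, put $x=P_Xy$ and $w=y-x$. Then

$$\|w\|^2=\sum_i\langle v_i,y-x\rangle\le\sum_i\langle v_i,y-P_{X_i}y\rangle\le\sqrt C\,\|w\|\Big(\sum_i\operatorname{dist}^2(y,X_i)\Big)^{1/2}.$$

Conversely, let $\phi$ be the Euclidean distance to $\mathcal X$ in $\mathbb R^{nd}$. For $0\neq w\in N_X(x)$ and all $y$,

$$\langle w,y-x\rangle\le\|w\|\operatorname{dist}(y,X)\le\sqrt C\,\|w\|\,\phi(y,\dots,y).$$

So $w/(\sqrt C\|w\|)$ is a subgradient of $y\mapsto\phi(y,\dots,y)$ at $x$. The set $\partial\phi(x,\dots,x)$ is the intersection of $\prod_iN_{X_i}(x)$ with the unit ball, and the chain rule [20, Thm. 23.9] gives the splitting. □

## 3 The universal bound

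To treat $\sigma$ and all networks together, we give a tuple $v=(v_1,\dots,v_n)$ the cost

$$\Phi_M(v):=\max_{G\in\mathcal G}\sum_{i,j}G_{ij}M(v_i,v_j),\qquad \mathcal G:=\{I/C_{n,d}\}\cup\Big\{G\succeq0:\ \max_iG_{ii}\le\tfrac1{d+1}\Big\}.$$

For $M\succeq0$, the function $\Phi_M^{1/2}$ is a seminorm that vanishes on $(\ker M)^n$. Also $\Phi_{M+tM'}\le\Phi_M+t\Phi_{M'}$ for $t\ge0$.

### 3.1 A slack lemma

Normals at a common point define nonnegative slack functions, and such functions have nonnegative inner products. John's theorem turns this into a bound on the cancellation between normals.

**Lemma 3.1** *Let $Y=K+R\subseteq\mathbb R^d$ be as in Assumption 2.2. There is $M\succeq0$ with kernel $(Y-Y)^\perp$ such that, for every $n\ge1$, every $x\in Y$ and all $v_1,\dots,v_n\in N_Y(x)$,*

$$\Phi_M(v)\le M(w),\qquad w=\textstyle\sum_iv_i .$$

*Proof* *Compact case.* If $Y=K$ is a point, take $M=0$. Otherwise let $m=\dim K$. John's theorem [13] gives a probability measure on $K$, with mean $\bar y$ and covariance $M$, such that the Löwner (least-volume enclosing) ellipsoid of $K$ in its affine hull is $\bar y+\sqrt m\,M^{1/2}\mathbb B$. Here $\mathbb B$ is the unit ball. Hence $\ker M=(K-K)^\perp$ and

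$$\langle u,y-\bar y\rangle^2\le d\,M(u)\qquad(y\in K,\ u\in\mathbb R^d).\tag{3.1}$$

Put $\ell_i(y)=\langle v_i,x-y\rangle$, $h_i=\ell_i(\bar y)$ and $h=\sum_ih_i$. Each $\ell_i$ is nonnegative on $K$, so

$$M(v_i,v_j)+h_ih_j=\mathbb E\,\ell_i\ell_j\ge0.$$

If $G\succeq0$ has diagonal at most $1$, all its entries are at most $1$. Therefore

$$\sum_{i,j}G_{ij}M(v_i,v_j)+\sum_{i,j}G_{ij}h_ih_j\le M(w)+h^2.\tag{3.2}$$

By (3.1), $h^2\le d\,M(w)$, so the first sum is at most $(d+1)M(w)$.

Now take $G=I$. Since $\sum_ih_i^2\ge h^2/n$, we get $\sum_iM(v_i)\le(d+1-d/n)M(w)$. Next, (3.1) shows that $\sqrt{dM(v_i)}+\langle v_i,y-\bar y\rangle\ge0$ on $K$. Multiplying by $\ell_i$ and taking expectations gives $h_i\sqrt{dM(v_i)}\ge M(v_i)$, so $h_i^2\ge M(v_i)/d$. Then (3.2) gives

$$(1+1/d)\sum_iM(v_i)\le(1+d)M(w),$$

that is, $\sum_iM(v_i)\le d\,M(w)$.

*General case.* Write $x=x_K+x_R$. Then $v_i\in N_K(x_K)$, and $\langle v_i,r\rangle\le0$ for all $r\in R$. Matrices in $\mathcal G$ have entries at most $1$, so $\Phi_{rr^\top}(v)\le\langle w,r\rangle^2$. Choose finitely many $r_l\in R$ spanning $\operatorname{span}R$, and add $\sum_lr_lr_l^\top$ to the matrix found for $K$. □

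**Corollary 3.2 (Löwner position)** *If $X$ is compact with nonempty interior and its Löwner ellipsoid is a ball, then every representation $X=\bigcap_iX_i$ satisfies*

$$\operatorname{dist}^2(y,X)\le C_{n,d}\sum_i\operatorname{dist}^2(y,X_i)\qquad(y\in\mathbb R^d).$$

*Proof* The matrix of Lemma 3.1 is a multiple of $I$, and splittings exist by [20, Cor. 23.8.1]. Apply Lemma 2.4. □

### 3.2 A gluing lemma

Lemma 3.1 gives no control on the space $U:=(X-X)^\perp$, which is nonzero when $X$ has no interior. Fix $x^0\in\operatorname{ri}X$ and put $N_i=N_{X_i}(x^0)$. Then $N_i\subseteq N_X(x^0)=U$. Elements of $U$ are constant on $X$, so

$$N_i\subseteq N_{X_i}(x)\qquad\text{for every }x\in X.\tag{3.3}$$

Call a subspace $F\subseteq U$ *good* if, for each $\delta>0$, there is $M_0\succeq0$ with range $F$ such that every $f\in F$ can be written

$$f=\sum_iu_i,\qquad u_i\in N_i\cap F,\qquad\Phi_{M_0}(u)\le(1+\delta)M_0(f).$$

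**Lemma 3.3** *Let $F$ be good, let $F'\supseteq F$ be a subspace, let $M_1\succeq0$ have range $F'\cap F^\perp$, and let $c_0,\varepsilon>0$. There is $M\succeq0$ with range $F'$ and the following property. Whenever $w\in F'$ and $v\in(F')^n$ satisfy*

$$w-\sum_iv_i\in F,\qquad\Phi_{M_1}(v)\le M_1(w),\qquad\max_i\|v_i\|^2\le c_0M_1(w),\tag{3.4}$$

*there are $u_i\in N_i\cap F$ with $\sum_i(v_i+u_i)=w$ and $\Phi_M(v+u)\le(1+\varepsilon)M(w)$.*

*Proof* Choose $M_0$ for the $\delta$ with $(1+\delta)^2=1+\varepsilon$. Let $u$ be the tuple it provides for $f=w-\sum_iv_i$. The triangle inequality and the last condition in (3.4) give

$$\Phi_{M_0}(v+u)^{1/2}\le\big((1+\delta)M_0(w)\big)^{1/2}+c_1M_1(w)^{1/2},$$

with $c_1$ independent of $v$ and $w$. Hence

$$\Phi_{M_0}(v+u)\le(1+\varepsilon)M_0(w)+c_2M_1(w),\qquad c_2=(1+1/\delta)c_1^2.$$

Also $\Phi_{M_1}(v+u)=\Phi_{M_1}(v)\le M_1(w)$. Take $M=M_1+tM_0$ with $t>0$ and $tc_2\le\varepsilon$. □

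### 3.3 The main estimate

**Theorem 3.4 (Universal bound)** *Let Assumption 2.2 hold and let $\sigma>0$. For every $\varepsilon>0$ there is $M\succ0$ such that every normal $w$ of $X$ has a splitting with $\Phi_M(v)\le(1+\varepsilon)M(w)$. Consequently*

$$1/\sigma^*\le nC_{n,d}=\min\{nd,\ (n-1)d+n\}.$$

*Proof* *The space $U$ is good.* The zero subspace is good, so it suffices to enlarge any good $F\ne U$. By Lemma 2.4, $\sum_iN_i=U$. Hence there are vectors $a_l\in N_{i(l)}$, $0\le l\le m$, whose projections $\bar a_l$ onto $F^\perp$ are nonzero and sum to zero. Choose them with $m$ minimal.

A relation $\sum_l\alpha_l\bar a_l=0$ with nonconstant $\alpha$ would give the shorter positive relation $\sum_l(\max\alpha-\alpha_l)\bar a_l=0$. So any $m$ of the $\bar a_l$ form a basis of their span $L$, and

$$\Sigma=\{y\in L:\langle\bar a_l,y\rangle\le1\text{ for all }l\}$$

is an $m$-simplex. Let $M_1$ be the matrix of Lemma 3.1 for $\Sigma$, and let $F'=F\oplus L$.

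Given $w\in F'$, write $P_Lw=\sum_lt_l\bar a_l$ with $\min_lt_l=0$, and put

$$v_i=\sum_{l:\,i(l)=i}t_la_l\in N_i\cap F'.$$

All the $P_Lv_i$ are normal to $\Sigma$ at the vertex opposite a facet with $t_l=0$. Thus $\Phi_{M_1}(v)\le M_1(w)$. The $t_l$ are bounded by a constant times $\|P_Lw\|$, so (3.4) holds with $c_0$ independent of $w$. By Lemma 3.3, $F'$ is good.

*Conclusion.* Take $F=U$ and $F'=\mathbb R^d$, and let $M_1$ be the matrix of Lemma 3.1 for $X$. If $w\in N_X(x)$, then $w'=w-P_Uw$ also lies in $N_X(x)$. By Lemma 2.4, $w'$ has a splitting $v$ with

$$\sum_i\|v_i\|^2\le\|w'\|^2/(n\sigma)\le c_0M_1(w),$$

where $c_0$ depends on neither $x$ nor $w$. Lemma 3.1 gives $\Phi_{M_1}(v)\le M_1(w')=M_1(w)$. So Lemma 3.3 applies, and $v+u$ is a splitting of $w$ by (3.3). Taking $G=I/C_{n,d}$ and using Lemma 2.4 gives the bound on $\sigma^*$. □

**Corollary 3.5 (Hoffman constants)** *Let $Ax\le b$ be feasible, with no zero row, and let $\varepsilon>0$. After an invertible linear change of variables and rescaling of the rows to unit length,*

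$$\operatorname{dist}(y,\{x:Ax\le b\})\le(\sqrt d+\varepsilon)\,\|(Ay-b)_+\|\qquad(y\in\mathbb R^d).$$

*Proof* Apply Theorem 3.4 to the half-spaces. They have $\sigma>0$ by Hoffman's theorem [11]. □

The change of variables is allowed to depend on $b$.

**Remark 3.6 (Obtaining $M$)** For a full-dimensional polytope $X=\{y:\langle\alpha_r,(1,y)\rangle\ge0\text{ for all }r\}$, a convex program of polynomial size replaces the Löwner ellipsoid. Maximize $\log\det\Lambda$ over

$$\Lambda=\begin{pmatrix}1&\bar y^\top\\ \bar y&M+\bar y\bar y^\top\end{pmatrix}\succeq0,\qquad\alpha_r^\top\Lambda\alpha_{r'}\ge0\quad\text{for all }r,r'.$$

This is a relaxation of the type used in [15]. By Farkas' lemma, $\Lambda$ is nonnegative on all pairs of affine functions that are nonnegative on $X$. In particular the feasible set is compact. It contains $(1,y)(1,y)^\top$ for each $y\in X$. As in [14], first-order optimality therefore gives $(1,y)^\top\Lambda^{-1}(1,y)\le d+1$, which is (3.1). The proof of Lemma 3.1 uses only this inequality and the nonnegativity.

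### 3.4 Beyond Assumption 2.2

**Example 3.7** Fix $0<\delta<1$ and put $s_j=(10/\delta)^j$ for $j\ge1$. Let $a_j^\pm=\delta e_1\pm e_2$ for odd $j$ and $a_j^\pm=\delta e_2\pm e_1$ for even $j$. Consider

$$X_\pm=\Big\{(u,t)\in\mathbb R^2\times\mathbb R:\ \|u\|^2\le t,\ \ \langle a_j^\pm,u\rangle\le\tfrac\delta4(s_j+t/s_j)\text{ for all }j\Big\}.$$

We claim that $0<\sigma^*\le\delta^2$.

For every $t>0$, the intersection $X$ contains the ball of radius $\delta\sqrt t/4$ about $(0,t+\sqrt t)$. So each $x\in X$ lies within $8r/\delta$ of the centre $z$ of a ball of some radius $r$ in $X$. Normals at $x$ satisfy $\langle v,x-z\rangle\ge r\|v\|$. Splittings exist because $X$ has interior, and they satisfy $\|v_+\|+\|v_-\|\le8\|w\|/\delta$. Hence $\sigma>0$.

For odd $j$, only the two constraints of index $j$ are active near $(\frac12s_je_1,s_j^2)$. Their normals $v_\pm=(a_j^\pm,-\delta/(4s_j))$ form the only splitting of $v_++v_-$. Apply Lemma 2.4 and let $j\to\infty$ to get $\sigma_MM(e_2)\le\delta^2M(e_1)$. Even $j$ give the same inequality with $e_1$ and $e_2$ exchanged. Thus $\sigma_M\le\delta^2$ for every $M$.

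**Remark 3.8 (Bounded regions)** Drop Assumption 2.2, and suppose only that an error bound holds on a closed ball $B$ centred in $X$. Since $P_XB\subseteq B$,

$$\operatorname{dist}(y,X\cap B)\le\operatorname{dist}(y,B)+\operatorname{dist}(P_By,X).$$

So $X_1,\dots,X_n,B$ is a linearly regular collection with bounded intersection. Theorem 3.4 gives $M$ with $\operatorname{dist}_M^2(y,X)\le(d+\varepsilon)\sum_i\operatorname{dist}_M^2(y,X_i)$ for all $y\in B$.

## 4 Connectivity

**Definition 4.1 (Connectivity)** The *connectivity* $k$ is the least size of a set $J\subseteq\{1,\dots,n\}$ with

$$\inf_{y\notin X}\frac{\sum_{i\notin J}\operatorname{dist}^2(y,X_i)}{\operatorname{dist}^2(y,X)}=0.$$

It does not depend on the inner product, and $k=0$ exactly when $\sigma=0$. For polyhedra it is the least number of sets whose deletion enlarges $X$. For the hyperplanes $\{x_a=x_b\}$ indexed by the edges of a connected graph, it is the edge connectivity.

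**Lemma 4.2 (Certificates for cones)** *Let $T_1,\dots,T_n\subseteq\mathbb R^d$ be closed convex cones with intersection $\{0\}$ and intrinsic gap $\sigma^*$.*

*(a) If there are matrices $Z\ne0$ and $Y_i$, with the columns of $Y_i$ in $T_i$, such that*
$$\sum_i(Z-Y_i)(Z-Y_i)^\top\preceq\lambda ZZ^\top,\tag{4.1}$$
*then $n\sigma^*\le\lambda$. Such matrices exist for every $\lambda>n\sigma^*$.*

*(b) If every nonzero vector lies outside at least $k$ of the cones, then $n\sigma^*\ge k/(d(d+2))$.*

*Proof* (a) For the first claim, take the trace of (4.1) against $M^{-1}$.

For the second, let $\mathcal Z$ be the set of all matrices

$$\sum_i(Z-Y_i)(Z-Y_i)^\top-\lambda ZZ^\top+S,\qquad\|Z\|_F=1,\quad S\succeq0,$$

with any finite number of columns in $Z$ and the $Y_i$. Concatenating scaled columns shows that $\mathcal Z$ is convex. By Carathéodory's theorem, $d^2+1$ columns suffice. Along a convergent sequence in $\mathcal Z$, the traces bound $Y_i$ and $S$, so $\mathcal Z$ is closed.

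Suppose $0\notin\mathcal Z$. Separation gives a symmetric $H$ with $\operatorname{tr}(HD)\ge1$ for all $D\in\mathcal Z$, and necessarily $H\succeq0$. Since $\operatorname{tr}D\ge-\lambda$, the matrix $M^{-1}=H+I/\lambda$ satisfies $\operatorname{tr}(M^{-1}D)\ge0$ on $\mathcal Z$. Taking a single column gives $n\sigma_M\ge\lambda$, a contradiction.

(b) Take $\lambda>n\sigma^*$ and a solution of (4.1). Let $V=\operatorname{ran}Z$ and $m=\dim V$. By (4.1), the columns of $Y_i$ lie in $V\cap T_i$. Choose coordinates on $V$ with $ZZ^\top=I_m$. Then

$$\varepsilon_i:=\|Z-Y_i\|_F^2\quad\text{satisfy}\quad\sum_i\varepsilon_i\le\lambda m.\tag{4.2}$$

We claim that the cones $V\cap T_i$ with $\varepsilon_i<1/(m+2)$ share a nonzero vector. Otherwise their polars in $V$ sum to $V$. By Carathéodory's theorem, there is then a relation $\sum_l\alpha_la_l=0$ with at most $m+1$ terms, where $\alpha_l>0$ and each $a_l$ is a unit vector in one of these polars.

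The vectors $\xi_l=Z^\top a_l$ have unit length, and $\sum_l\alpha_l\xi_l=0$. For the corresponding index $i$ we have $Y_i^\top a_l\le0$ coordinatewise. So the positive part of $\xi_l$ satisfies $\|\xi_l^+\|^2\le\varepsilon_i<1/(m+2)$. The negative parts have nonnegative inner products, whence

$$\frac{m+1}{m+2}\sum_l\alpha_l^2<\Big\|\sum_l\alpha_l\xi_l^-\Big\|^2=\Big\|\sum_l\alpha_l\xi_l^+\Big\|^2<\frac{m+1}{m+2}\sum_l\alpha_l^2 .$$

This contradiction proves the claim. At least $k$ indices therefore have $\varepsilon_i\ge1/(m+2)$, and (4.2) gives $k\le\lambda d(d+2)$. □

**Theorem 4.3 (Gap and connectivity)** *Under Assumption 2.2,*

$$\frac{k}{d(d+2)}\le n\sigma^*\le k.$$

*If $X$ has nonempty interior, then $n\sigma^*\ge k/(d+1)$.*

*Proof* The upper bound follows from $\operatorname{dist}_M(y,X_i)\le\operatorname{dist}_M(y,X)$ for $i\in J$.

For the lower bound assume $k\ge1$, and use the cost $\Phi_M(v)=\frac{k}{d(d+2)}\sum_iM(v_i)$. Lemma 3.3 holds for this cost with the same proof.

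*The space $U$ is good.* We may assume $U\ne\{0\}$. Let $T_i$ be the polar of $N_i$ in $U$. Any $n-k+1$ of the $X_i$ are linearly regular with intersection $X$, so the corresponding $N_i$ sum to $U$. Thus each nonzero vector of $U$ lies outside at least $k$ of the $T_i$. Apply Lemma 4.2(b), and then Lemma 2.4 to the $T_i$ at the origin.

*Spreading a normal.* Let $M_1$ be the matrix of Lemma 3.1 for $X$, and let $w\in N_X(x)$. The cone $N=N_X(x)\cap U^\perp$ is closed and pointed. So $w-P_Uw$ is a sum of at most $d$ vectors $w_l$ generating extreme rays of $N$. Lemma 3.1 gives $\sum_lM_1(w_l)\le d\,M_1(w)$.

For each $l$ we construct a set $I_l$ of $k$ agents and vectors

$$w_{l,i}\in N_{X_i}(x)\cap(w_l+U),\qquad\|w_{l,i}\|\le c\|w_l\|\qquad(i\in I_l),$$

with $c$ depending only on the collection. Suppose fewer than $k$ agents have been chosen. By Lemma 2.4, $w_l$ has a splitting $u$ among the remaining agents, of norm at most a constant times $\|w_l\|$. The projections of the $u_i$ onto $U^\perp$ lie in $N$ and sum to $w_l$. By extremality they equal $t_iw_l$, with $t_i\ge0$ and $\sum_it_i=1$. Choose an agent with $t_i\ge1/n$ and put $w_{l,i}=u_i/t_i$.

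Now set $v_i=\frac1k\sum_{l:\,i\in I_l}w_{l,i}$. The matrix with entries $|I_l\cap I_{l'}|/k$ is positive semidefinite with unit diagonal. So Lemma 3.1 gives

$$\sum_iM_1(v_i)=\frac1k\sum_{l,l'}\frac{|I_l\cap I_{l'}|}{k}M_1(w_l,w_{l'})\le\frac{d+1}{k}M_1(w).$$

Thus (3.4) holds with $F=U$ and $F'=\mathbb R^d$. Lemmas 3.3 and 2.4 finish the proof. If $U=\{0\}$, the last display gives the stronger bound directly. □

**Remark 4.4 (Affine sets)** For subspaces with intersection $\{0\}$,

$$n\sigma^*=\min_{V\ne\{0\}}\frac{\sum_i\big(\dim V-\dim(V\cap X_i)\big)}{\dim V}\ge1.$$

For the upper bound, average over an orthonormal basis of $V$. For the lower bound, note that $\varepsilon_i\ge\dim V-\dim(V\cap X_i)$ in (4.2). General affine sets reduce to this case by a quotient. The formula is a form of the radial isotropy and Brascamp–Lieb criteria [2, 6, 10], and we do not claim it as new. It shows that the factor $d$ in (1.1) arises only for nonaffine sets.

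**Example 4.5 (The factor $d^2$ is needed)** Let $d\ge4$. Take $k$ copies of $\mathbb R^d_+$ and $c=\lceil2k/d\rceil$ copies of each half-space $\{x_j\ge\frac2d\sum_lx_l\}$. A nonzero $x\ge0$ satisfies at most $d/2$ of these $d$ inequalities. So $X=\{0\}$ and the connectivity is at least $k$.

Take $Z=I$. Use $Y_i=I$ for the orthants and $Y_i=I+\frac2{d-2}e_j\mathbf 1^\top$ for copies of the $j$th half-space. Lemma 4.2(a) gives

$$n\sigma^*\le\frac{4cd}{(d-2)^2}\le\frac{16}{d}+\frac{32k}{d^2}.$$

This matches the larger of the lower bounds in Theorems 3.4 and 4.3, up to an absolute constant.

## 5 The network and its complexity

**Theorem 5.1 (Joint gap)** *Let Assumption 2.2 hold, let $\sigma>0$, and let $M$ be given by Theorem 3.4. For every gossip matrix $W$,*

$$1/g_M\le(1+\varepsilon)\big(1+\sqrt{d+1}\big)^2\tau .$$

*Proof* Change variables so that $M=I$. Let $x\in\mathcal X$, and put $y=\sum_ip_ix_i$ and $\Xi=[x_1\cdots x_n]W^{1/2}$. Then $\|\Xi\|_F^2=\mathcal E_I(x)$ and $x_i-y=\Xi(b_i-o)$. In particular,

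$$\sum_i\|x_i-y\|^2\le\tau\,\mathcal E_I(x).$$

Let $z=P_Xy$ and $w=y-z$, and let $v$ be the splitting of $w$ from Theorem 3.4. Then

$$\|w\|^2\le\sum_i\langle v_i,y-x_i\rangle\le\|\Xi\|_F\,\Big\|\sum_iv_i(b_i-o)^\top\Big\|_F .$$

The Gram matrix of the $b_i-o$, divided by $(d+1)\rho^2$, lies in $\mathcal G$. So the last factor is at most $\rho\sqrt{(1+\varepsilon)(d+1)}\,\|w\|$. Hence

$$n\|y-z\|^2\le(1+\varepsilon)(d+1)\,\tau\,\mathcal E_I(x).$$

The triangle inequality in $\mathbb R^{nd}$ combines the two estimates. □

**Corollary 5.2 (Decentralized feasibility)** *Given projections onto the $X_i$ in the norm $\|\cdot\|_M$, with $\varepsilon=1$, the agents can reduce $\mathcal D_M$ by a factor $\delta\in(0,\frac12]$ in $O(\sqrt{d\tau}\log\frac1\delta)$ gossip rounds.*

*Proof* In this norm $\frac12\mathcal E_M$ is convex and $1$-smooth, and its gradient is one gossip round. By [4, Thm. 4.4], $t$ accelerated projected gradient steps over $\mathcal X$ give $\mathcal E_M(x^t)\le4\mathcal D_M(x^0)/(t+1)^2$. Any $t\ge4/\sqrt{g_M}$ therefore divides $\mathcal D_M$ by at least $4$. Choose $t$ from Theorem 5.1 and restart. □

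**Remark 5.3 (Scope)** The matrix $M$ depends on all the sets jointly, and we give no decentralized method for finding it. A change of metric also affects an objective. We have $\sigma_M\le\operatorname{cond}(M)\,\sigma$, while a squared Euclidean distance acquires condition number $\operatorname{cond}(M)$. So these results concern feasibility and do not conflict with the optimization lower bounds in [22].

## 6 The bounds are attained

Let $\Gamma$ be an abelian group with $2\le|\Gamma|\le d+1$. Let $A_1,\dots,A_n$ partition $\Gamma\setminus\{0\}$, with empty parts allowed. For a character $\psi$ put $\hat A_i(\psi)=\sum_{a\in A_i}\psi(a)$, and for $G\succeq0$ put

$$\mu(G)=\min_{\psi\ne1}\sum_{i,j}G_{ij}\hat A_i(\psi)\overline{\hat A_j(\psi)}.$$

**Lemma 6.1** *For each $\eta\in(0,1)$ there are polytopes $X_1,\dots,X_n\subseteq\mathbb R^d$, with a common interior point, such that*

$$1/\sigma^*\ge n\mu(I)-O(\eta),\qquad1/g^*\ge n\mu(W^+)-O(\eta).$$

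*Proof* *The sets.* Suppose first that $|\Gamma|=d+1$. Work in the hyperplane $\{x\in\mathbb R^\Gamma:\sum_ax_a=1\}$. Normals are then vectors modulo $\mathbf 1$, and inner products correspond to matrices $M\succeq0$ with kernel $\mathbb R\mathbf 1$.

Every $X_i$ has the constraints $x\ge-\mathbf 1$. If $A_i\ne\emptyset$, it also has the constraints

$$\sum_{a'\in a+A_i}x_{a'}+\eta(1-x_a)\ge0\qquad(a\in\Gamma).$$

All the $X_i$ contain the standard simplex. At $e_a$ only the constraints indexed by $a$ are active. Their outer normals are $v_i^a=\eta e_a-\mathbf 1_{a+A_i}$. Put $v_i^a=0$ when $A_i=\emptyset$.

Let $n'$ be the number of nonempty parts. For fixed $a$, the $n'$ nonzero normals are independent modulo $\mathbf 1$. Indeed, $\sum_i\alpha_iv_i^a=\alpha\mathbf 1$ forces $\alpha_i=-\alpha$, and then $-n'\eta\alpha=\alpha$. Their sum is

$$w^a=(1+n'\eta)e_a-\mathbf 1\in N_X(e_a).$$

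*Test points.* Fix $M$, $a$ and $G\in\{I,W^+\}$. Put

$$u_i=\sum_jG_{ij}Mv_j^a,\qquad\beta_a=\sum_{i,j}G_{ij}M(v_i^a,v_j^a).$$

By independence there is $z\perp\mathbf 1$ with $\langle v_i^a,z-u_i\rangle=0$ for all $i$. Then $\langle w^a,z\rangle=\beta_a$. For small $t>0$, the points $y=e_a+tz$ and $x_i=y-tu_i$ satisfy

$$x_i\in X_i,\qquad\operatorname{dist}_M^2(y,X)\ge t^2\beta_a^2/M(w^a).$$

If $G=I$, then $\sum_i\|y-x_i\|_M^2=t^2\beta_a$, so $1/\sigma_M\ge n\beta_a/M(w^a)$. If $G=W^+$, then $\bar x=y$ and $\mathcal E_M(x)=t^2\beta_a$, so (2.1) gives $1/g_M\ge n\beta_a/M(w^a)$.

*Averaging.* Let $V_i$ be the matrix with columns $v_i^a$. Then

$$\sum_a\beta_a=\operatorname{tr}(MS),\qquad S=\sum_{i,j}G_{ij}V_jV_i^\top.$$

Each character $\psi$ is an eigenvector of $V_i^\top$ with eigenvalue $-\hat A_i(\psi)+O(\eta)$, and of $V_i$ with the conjugate eigenvalue. So the eigenvalues of $S$ on $\mathbf 1^\perp$ are at least $\mu(G)-O(\eta)$. On the other hand, $\sum_aM(w^a)=(1+n'\eta)^2\operatorname{tr}M$. Hence some $a$ has $\beta_a/M(w^a)\ge\mu(G)-O(\eta)$, with an error independent of $M$.

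If $|\Gamma|<d+1$, multiply every set by a cube, place the points $e_a$ at its centre, and pad the normals with zeros. The argument is unchanged, with only the $\Gamma$-block of $M$ entering the traces. □

**Theorem 6.2 (Extremal families)** *Take suprema over $n$-tuples of polytopes in $\mathbb R^d$ with a common interior point.*

*(i) If $n\ge d$, or if $d+1$ is a prime power and $n$ divides $d$, then*
$$\sup1/\sigma^*=\min\{nd,\ (n-1)d+n\}.$$

*(ii) For every $W$ and every $d\ge8$,*
$$\tfrac1{144}(d+1)\tau\le\sup1/g^*\le\big(1+\sqrt{d+1}\big)^2\tau.$$

*(iii) For every fixed $W$, $\sup1/g^*=(1+o(1))\,d\tau$ as $d\to\infty$.*

*Proof* The upper bounds are Theorems 3.4 and 5.1. For the lower bounds we apply Lemma 6.1.

(i) If $n\ge d$, split the nonzero elements of $\mathbb Z_{d+1}$ into singletons. Then $\mu(I)=d$.

In the second case, let $\Gamma$ be the additive group of $\mathbb F_{d+1}$. Let the $A_i$ be the cosets of the multiplicative subgroup of index $n$. Multiplication by nonzero scalars permutes the cosets and acts transitively on the nontrivial characters. So $\sum_i|\hat A_i(\psi)|^2$ is the same for all $\psi\ne1$. Parseval's identity gives

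$$d\,\mu(I)+d^2/n=(d+1)d,$$

that is, $\mu(I)=d+1-d/n$.

(ii) Let $s\ge3$ be the largest prime with $s^2\le d+1$, and let $\Gamma=\mathbb F_s^2$. Distribute the $s+1$ punctured lines through the origin among the agents, giving $n_i$ lines to agent $i$. A nontrivial character sums to $s-1$ on exactly one punctured line and to $-1$ on each of the others. Therefore

$$\mu(W^+)=\min_{j:\,n_j>0}\Big\|s\,b_j-\sum_in_ib_i\Big\|^2.\tag{6.1}$$

Choose $i,j$ maximizing $\Delta=\|b_i-b_j\|$, and give each of them $(s+1)/2$ lines. We have $\rho\le\Delta$. Also $\|b_l\|\le\Delta$ for all $l$, because the $b_l$ have mean zero. The vectors in (6.1) are $\pm\frac s2(b_i-b_j)-\frac12(b_i+b_j)$, whose norms are at least $(s/2-1)\Delta\ge s\rho/6$. By Bertrand's postulate, $s^2\ge(d+1)/4$.

(iii) Choose instead integers $n_i$ with sum $s+1$ and $|n_i-(s+1)p_i|<1$. Then $n_j>0$ implies $p_j>0$, and so $\|b_j-o\|=\rho$. Also $\sum_in_ib_i=s\,o+O(1)$ for fixed $W$. By (6.1), $\mu(W^+)^{1/2}\ge s\rho-O(1)$. The prime number theorem gives $s^2/d\to1$. □

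For each $n$, Dirichlet's theorem provides infinitely many dimensions in (i). The constant $\sqrt d$ of Corollary 3.5 is also optimal. For the facets of the standard simplex, the only splitting of the normal $e_a$ at the vertex $e_a$ consists of the vectors $-e_{a'}$ with $a'\ne a$. Summing the inequality of Lemma 2.4 over $a$ gives $C\ge d$ in every inner product.

## 7 Concluding remarks

Under Assumption 2.2, linear regularity is all or nothing up to a change of variables: the gap is zero, or it can be brought arbitrarily close to $1/(nd)$ or above. What survives every change of variables is the connectivity of the collection, up to a factor depending only on the dimension. On a network, the worst case is then $d\tau$, which can be smaller than the product bound by a factor of order $n$.

Two questions remain open. One is the exact constant for the pairs $(n,d)$ not covered by Theorem 6.2(i). The other is the communication needed to find a good inner product when each agent can only project onto its own set.
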